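\documentclass[letterpaper,twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\cl}{\operatorname{cl}_P}
\newcommand{\E}{\mathcal E}

\title{A Shorter Proof of Exact Certificate Synthesis for Horn Reasoning under Correlated Source Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A robust certificate is a set of evidence records from which a finite ground definite Horn program still derives its target after any $k$ or fewer sources fail. Yang proved that a loop between an exact hitting-set solver and a satisfiability oracle finds a cheapest certificate, or detects infeasibility, within $2^N$ refutations on $N$ records. We give a shorter, self-contained proof of the full theorem. Each cut is the set of oracle clauses that the witness falsifies, so the cuts need no semantic validity argument of their own. The loop is then a cheapest-first search that skips selections it has already refuted. We show that some runs attain the bound $2^N$. We also simplify the accompanying hardness proofs, using Vertex Cover reductions without weights or conjunction trees. Together with a theorem of Rutenburg, one of these constructions shows that budgeted synthesis is $\Sigma_2^P$-complete when $k$ is part of the input.
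\end{abstract}

\section{Introduction}

An archive that justifies a decision should remain sufficient when some of its sources are lost. One source may stand behind many records, and one record may need several sources. \citet{yang2026} formalized the task of choosing a cheapest archive under these dependencies, with Horn rules as the means of inference.

\textbf{Example 1 (Customs clearance).} A shipment is cleared ($q$) given a declaration ($a$) and an inspection ($b$). Two brokers $s_1,s_2$ hold copies $e_1,e_2$ of the declaration. The inspection report $e_3$ cannot be lost. The records $e_1,e_3$ justify clearance, but all three are needed if either broker may withdraw.

The main result of \citet[Theorem~2]{yang2026} is the exactness of a synthesis algorithm. The algorithm proposes a cheapest selection, asks an oracle to refute it, and turns each refutation into a constraint called a cut. Yang's proof, the only one we know, has three stages. A first lemma characterizes nonrobustness by closed interpretations. A second lemma returns to the Horn semantics to show that the cuts are valid and exclude the current candidate. The theorem is then deduced from both lemmas.

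We shorten this by reading the cut directly from the oracle formula. That formula has one clause for each selected record, and the condition for a record to enter the cut is the negation of its clause. A cut therefore discards exactly the selections that the same witness refutes, and the second stage needs no separate argument. Viewing cuts as sets of falsified clauses is an idea from implicit hitting-set algorithms for abduction \citep{saikko2016,ignatiev2016}. The original proof is already short, so the saving for this theorem is modest. It is larger for the hardness results, which Yang sketches with details deferred.

This paper gives: (1) a two-paragraph proof of the exact synthesis theorem under its original hypotheses; (2) instances on which some run attains the refutation bound; (3) complete unit-cost proofs of Yang's two complexity theorems; and (4) $\Sigma_2^P$-hardness of synthesis for unrestricted $k$, where Yang proves membership. Items (1) and (2) use no outside result. Items (3) and (4) use only the known hardness of the problems we reduce from.

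\section{Preliminaries}

\subsection{Horn consequences}

A ground definite Horn program $P$ over a finite set $V$ of atoms is a finite set of rules $h\leftarrow a_1,\dots,a_j$, where $j\ge0$. A set $Z\subseteq V$ is \emph{closed} if it contains $h$ whenever it contains $a_1,\dots,a_j$, for each rule. Given $X\subseteq V$, put $X_0=X$, and obtain $X_{i+1}$ from $X_i$ by adding the heads of all rules with body in $X_i$. Write $\cl(X)=\bigcup_iX_i$.

The set $\cl(X)$ is the \emph{least closed superset} of $X$ \citep{vanemden1976}. Indeed, the chain becomes stationary within $|V|$ steps, a stationary term is closed, and a closed set that contains $X_i$ also contains $X_{i+1}$. The same chain computes $\cl(X)$ in polynomial time.

\subsection{Relation to hitting sets and abduction}

The duality between solutions and obstructions is classical in diagnosis \citep{reiter1987}, and \citet{slaney2014} treats it for general optimization problems. Generating the sets to be hit on demand is the implicit hitting-set method \citep{davies2011,moreno2013}. Its usual correctness argument, that each round removes the candidate and keeps all solutions, underlies both Yang's proof and ours.

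The closest precursor is the AbHS algorithm of \citet{saikko2016}, which stores the hypotheses falsified by a countermodel; see also \citet[Algorithm~2]{ignatiev2016}. \citet[Corollary~1]{yang2026} translates certification into abduction to obtain a baseline solver. We apply the falsified-clause idea to the synthesis algorithm itself, so we need neither that translation nor a correctness theorem for abduction.

\section{Robust Evidence Certificates}

The following definitions are those of \citet{yang2026}.

\textbf{Definition 1 (Certification instance).} An instance consists of a program $P$ over $V$, trusted facts $B\subseteq V$, a target $q\in V$, finite sets $\E$ of records and $D$ of failure domains, and an integer $0\le k\le|D|$. A record $e$ carries an atom $\alpha(e)\in V$, a dependency set $\gamma(e)\subseteq D$, and a positive rational cost $c(e)$.

A \emph{selection} is a set $C\subseteq\E$, and its cost is $\sum_{e\in C}c(e)$. After the withdrawal of $F\subseteq D$, the available facts are
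\[
X(C,F)=B\cup\{\alpha(e):e\in C,\ \gamma(e)\cap F=\varnothing\}.
\]

\textbf{Definition 2 (Robust certificate).} A selection $C$ is \emph{$k$-robust}, or simply \emph{robust}, if $q\in\cl(X(C,F))$ for all $F\subseteq D$ with $|F|\le k$.

\section{Exact Certificate Synthesis}

\subsection{The oracle and its cuts}

The oracle has a Boolean variable $d_s$ for each domain and $z_a$ for each atom. We write an assignment as $\sigma=(F,Z)$, listing the domains and atoms whose variables are true. Let $\Phi_0$ be the condition
\[
|F|\le k,\quad B\subseteq Z,\quad Z\text{ is closed},\quad q\notin Z.
\]
The oracle formula for $C$ \citep[Equation~8]{yang2026} is
\[
\Phi(C)=\Phi_0\wedge\bigwedge_{e\in C}\varphi_e,
\qquad
\varphi_e=z_{\alpha(e)}\vee\bigvee_{s\in\gamma(e)}d_s.
\]
Yang's cut consists of the records with $\alpha(e)\notin Z$ and $\gamma(e)\cap F=\varnothing$. In other words,
\begin{equation}
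H(\sigma)=\{e\in\E:\sigma\text{ falsifies }\varphi_e\}.
\label{eq:cut}
\end{equation}

\textbf{Example 2.} In Example~1, with $k=1$, the three record clauses are $z_a\vee d_{s_1}$, $z_a\vee d_{s_2}$, and $z_b$. The assignment $(\{s_1\},\{b\})$ satisfies $\Phi_0$ and falsifies only the second clause. Its cut is $\{e_2\}$, and it refutes all four selections that omit $e_2$.

Algorithm~\ref{alg:main} is Yang's procedure. The original may also strengthen a witness by enlarging $Z$ to a closed set that still omits $q$. This preserves $\Phi_0$ and every satisfied $\varphi_e$, so the result is another model of $\Phi(C)$. The free choice of a model in Algorithm~\ref{alg:main} therefore covers strengthening.

\begin{algorithm}[tb]
\caption{Yang's synthesis procedure}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $\mathcal H\gets\varnothing$
\WHILE{some selection meets every cut in $\mathcal H$}
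  \STATE $C\gets$ a cheapest such selection
  \IF{$\Phi(C)$ is unsatisfiable}
    \STATE \textbf{return} $C$
  \ENDIF
  \STATE $\sigma\gets$ any model of $\Phi(C)$ \quad (a \emph{refutation})
  \STATE store $H(\sigma)$ in $\mathcal H$, even if it is empty
\ENDWHILE
\STATE \textbf{return} INFEASIBLE
\end{algorithmic}
\end{algorithm}

\subsection{Exactness}

\textbf{Theorem 1 (Exact synthesis; Yang's Theorem~2).} On every certification instance, every run of Algorithm~\ref{alg:main} halts with at most $2^{|\E|}$ refutations. Its output is a cheapest robust selection if there is a robust selection, and INFEASIBLE if there is none.

\textit{Proof.} The formula $\Phi(C)$ says that $|F|\le k$ and that $Z$ is a closed superset of $X(C,F)$ omitting $q$. Such a $Z$ exists exactly when the least closed superset, $\cl(X(C,F))$, omits $q$. So $\Phi(C)$ is unsatisfiable exactly when $C$ is robust.

List all $2^{|\E|}$ selections, and strike each one out as soon as it misses a stored cut. By \eqref{eq:cut}, the selections that miss a stored cut $H(\sigma)$ are the $C'$ with $\sigma\models\Phi(C')$. Each refutation thus strikes out the current candidate and no robust selection. Hence the run halts within $2^{|\E|}$ refutations, with every robust selection still listed. Either the list is empty and the output is INFEASIBLE, or the output is a cheapest entry of the list and is robust. $\square$

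The first paragraph has the content of Yang's Lemma~1, and it is the only place where rules, facts, or domains occur. The second uses only the fact that $\Phi(C)$ is a fixed condition together with one clause per selected record.

\subsection{Subsumption and the refutation bound}

Deleting a cut that contains another stored cut leaves the list unchanged. Theorem~1 therefore also holds with Yang's subsumption step.

Implicit hitting-set algorithms are known to need exponentially many rounds on some inputs; see \citet{berg2021}. Here the list identifies the worst case exactly.

\textbf{Proposition 1 (Sharpness).} For every $N\ge1$, some infeasible unit-cost instance with $N$ records has a run with exactly $2^N$ refutations, none of whose witnesses can be strengthened.

\textit{Proof.} Take $V=\{q\}$, $P=B=\varnothing$, $D=\E$, and $k=N$. Put $\alpha(e)=q$ and $\gamma(e)=\{e\}$ for all $e$. Then $(C,\varnothing)$ is a model of $\Phi(C)$ for every $C$, and $Z=\varnothing$ cannot be enlarged without adding $q$. Let the oracle always return this model. Its cut $\E\setminus C$ is missed exactly by the subsets of $C$. The proper subsets are cheaper than $C$, so they have already left the list. Each refutation therefore strikes out one entry, until none remains. $\square$

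\subsection{Computational complexity}

Programs are given explicitly in ground form. \emph{Verification} asks whether a given selection is robust. \emph{Budgeted synthesis} asks whether a robust selection of cost at most a given $b$ exists.

Call an instance \emph{plain} if its program is acyclic with bodies of size at most two, its records assert distinct atoms, each record depends on a single domain of its own, and all costs are one. These are the restrictions of \citet[Theorems~3 and~4]{yang2026}, with unit costs added. In our plain instances we give a record, its atom, and its domain the same name, so that $X(C,F)=B\cup(C\setminus F)$.

We reduce from Vertex Cover: deciding whether a graph $G$ has a set of at most a given number of vertices meeting every edge is NP-complete \citep{karp1972}. Write $\operatorname{vc}(G)$ for the least size of such a set.

\textbf{Theorem 2 (Verification complexity).} Verification takes polynomial time for each fixed $k$. With $k$ in the input it is coNP-complete, and it is hard already on plain instances.

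\textit{Proof.} One closure computation tests a withdrawal, and there are at most $(|D|+1)^k$ withdrawals to test. This gives both upper bounds.

Given a graph $G$ on $W$ and $0\le k\le|W|$, let $\mathcal I(G,k)$ be the plain instance with records $W$, no trusted facts, a new atom $q$, and a rule $q\leftarrow u,v$ for each edge $uv$. A set of records derives $q$ exactly when it contains an edge. Thus
\begin{equation}
\begin{gathered}
C\text{ is not robust}\iff C\text{ has an independent}\\
\text{subset of size at least }|C|-k.
\end{gathered}
\label{eq:graph}
\end{equation}
In particular, $W$ is not robust exactly when $\operatorname{vc}(G)\le k$. $\square$

This is the ground form of a known reduction for deletion robustness; see \citet{freire2020} and \citet[Proposition~4]{thapa2026}. Its bodies already have size two, so no conjunction trees are needed.

The next proof keeps Yang's device of $k$ backup records. Yang uses weights to force their selection. We avoid the weights by letting the adversary spend any unused budget on other selected records.

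\textbf{Theorem 3 (Synthesis complexity).} For each fixed $k\ge0$, budgeted synthesis is NP-complete, and it is hard already on plain instances. With $k$ in the input it lies in $\Sigma_2^P$.

\textit{Proof.} For the upper bounds, guess $C$, check its cost, and apply Theorem~2.

Let $G$ have edges $a_1,\dots,a_t$, where $t\ge1$. The records are the vertices of $G$ and $k$ backups $y_1,\dots,y_k$. Take new atoms $p_0,\dots,p_t$, put $B=\{p_0\}$ and $q=p_t$, and use the rules
\[
\begin{aligned}
p_i&\leftarrow p_{i-1},v&&(1\le i\le t,\ v\in a_i),\\
q&\leftarrow y_j&&(1\le j\le k).
\end{aligned}
\]
This defines a plain instance. A set without backups derives $p_i$ exactly when it meets $a_1,\dots,a_i$, by induction on $i$. So a set of records derives $q$ exactly when it contains a backup or a vertex cover.

A minimum cover together with all backups is robust, because a withdrawal that removes all $k$ backups removes nothing else. Conversely, a robust $C$ has more than $k$ records, since otherwise all of them could be withdrawn. Withdraw exactly $k$ records of $C$, including all its backups. The remaining $|C|-k$ records form a vertex cover. The optimum is therefore $\operatorname{vc}(G)+k$. $\square$

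The instances $\mathcal I(G,k)$ also settle the unrestricted case. We use the following result: given a graph and integers $d,r\ge0$, it is $\Sigma_2^P$-complete to decide whether some set of at most $d$ vertices meets every independent set of size at least $r$. This is due to \citet{rutenburg1994} in the complementary form for cliques; see also \citet[Theorem~6]{gruene2025}.

\textbf{Corollary 1 (Unrestricted failure budget).} With $k$ in the input, budgeted synthesis is $\Sigma_2^P$-complete, and it is hard already on plain instances.

\textit{Proof.} Given $G$ on $W$ and integers $d,r$, put $b=|W|-d$. The answer to the graph problem is no if $r=0$, and yes if $r\ge1$ and $b<r$. So assume $1\le r\le b$. Passing to complements, the question is whether some set of exactly $b$ vertices has no independent subset of size at least $r$. By \eqref{eq:graph}, these sets are the robust selections of size $b$ in $\mathcal I(G,b-r)$. Supersets of robust selections are robust and $b\le|W|$, so one exists exactly when some robust selection has cost at most $b$. Membership is part of Theorem~3. $\square$

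\section{Conclusion}

Yang's exact synthesis theorem follows from the least-closed-superset property and from reading each cut as a set of falsified clauses. The same reading shows that the bound of $2^{|\E|}$ refutations cannot be lowered while the oracle is free to return any model. Two graph constructions give the complexity results with unit costs: verification is coNP-complete when $k$ is part of the input, and budgeted synthesis is NP-complete for fixed $k$ and $\Sigma_2^P$-complete in general.

\end{document}
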